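\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bone}{\bm{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}

\title{Fiducial Selection of High Dimensional Additive Models with Arbitrary Errors: The Critical Penalty and a Data-Driven Way to Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Lai, Lee and Li showed that a generalized fiducial distribution on sparse additive models concentrates on the true model when the errors are independent and Gaussian, the components are exact splines, and the candidate models have been screened. This paper removes these three assumptions. The errors may be any vector independent of the design: they need not be independent, identically distributed or light tailed. The covariates may depend on one another in any way. We introduce an explicit functional $\Lambda$ of the error vector and show that it gives the order of the smallest penalty that is consistent for all designs. When an explicit remainder and the largest squared error are negligible, this critical penalty is $\{1+o(1)\}\Lambda$. We also construct a penalty from the data that attains the critical value, up to any prescribed factor above one, with no knowledge of the scale, tails or dependence of the errors.
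\end{abstract}

\section{Introduction}

Additive models are a standard way to allow nonlinear effects in a regression with many covariates. The observations $(Y_i,X_{i1},\dots,X_{ip})$ are assumed to satisfy
\begin{equation}\label{eq:model}
Y_i=\mu_0+\sum_{j\in M_0}f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the functions $f_j$ and the set $M_0\subset\{1,\dots,p\}$ are unknown. The number $p$ may be much larger than $n$, while $m_0=|M_0|$ is small.

The recovery of $M_0$ has been studied extensively. \citet{HHW} use the adaptive group Lasso under sub-Gaussian errors. \citet{Wahl} compares norms of projections and \citet{SL} take a Bayesian approach, both with Gaussian errors. \citet{BS} obtain sharp selection boundaries in Gaussian white noise.

Generalized fiducial inference (GFI) attaches a probability $r(M)$ to each candidate model $M$. \citet{LHL} develop it for ultrahigh dimensional linear regression; see also \citet{WH}. \citet{GLLL} extend it to (\ref{eq:model}), with $h$ spline coefficients per covariate and a penalty factor $q=p^{-\gamma}$ per coefficient. Their main theorem assumes independent Gaussian errors, exact splines, $hm_0\log p=o(n)$, and an identifiability condition. It states that $M_0$ is the most probable model if $\gamma>1+\lim\log(hm_0)/\log p$, and that $r(M_0)\to1$ after a screening step.

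Less is known outside the Gaussian setting. \citet{KKC} give sufficient conditions for information criteria under independent errors. These allow polynomially many covariates under moment conditions and exponentially many under sub-Gaussian tails. \citet{KJ} treat more general losses, and \citet{ZLY} treat correlated designs with independent sub-Weibull errors. Minimal penalties and their estimation from data go back to \citet{BM} for Gaussian noise and are surveyed by \citet{Arlot}. For related calibrations see \citet{FSZ} and \citet{SCG}. We are not aware of a result that identifies the critical penalty, or attains it from the data, for general dependent errors and exponentially many models.

The aim of this paper is to do both for the fiducial distribution of \citet{GLLL}. Theorem~\ref{thm:1} proves consistency for arbitrary errors, without screening or exact splines, and under a weaker identifiability condition. Theorem~\ref{thm:2} shows that its requirement on the penalty is necessary, including the leading constant under mild conditions. Theorem~\ref{thm:3} attains this requirement from the data. As one consequence, the theorem of \citet{GLLL} holds for every $\gamma>0$ and for arbitrarily dependent errors with enough moments.

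The idea of letting random ordering replace an error model comes from permutation inference \citep[e.g.,][]{FL}. Our upper bound uses the permanent inequality of \citet{BC}, the Gaussian linearization of quadratic forms used by \citet{HKZ}, and a comparison with Gaussian scale mixtures in the spirit of \citet{ENT}. The lower bound uses a change of measure, as in Shannon's random coding argument.

Section~\ref{sec:spline} sets up the spline models and Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes. Proofs are in the appendix.

\section{Spline Modeling of Additive Functions}\label{sec:spline}

Let the covariates take values in $[0,1]$. We use splines of fixed degree $l\ge1$ with $K$ simple interior knots. Modulo constants, they form a space of dimension $h=K+l$.

For $M\subset\{1,\dots,p\}$, let $\cV_M\subset\mathbb R^n$ be spanned by $\bone$ and the vectors $(g(X_{ij}))_{i\le n}$, where $j\in M$ and $g$ is a spline. Let $\bH_M$ be the orthogonal projection onto $\cV_M$, and put $d_M=1+h|M|$. With $\bmu=\bY-\be$, define
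\[
\RSS_M=\|(\bI-\bH_M)\bY\|^2,\qquad \Delta(M)=\|(\bI-\bH_M)\bmu\|^2 .
\]
The $f_j$ need not be splines, so the approximation error $\Delta(M_0)$ may be positive.

The intercept absorbs the average of the errors. We therefore take $\sum_i\varepsilon_i=0$ and write $\sigma^2=\|\be\|^2/n>0$. Thus $\sigma^2$ is the empirical variance of the errors.

\section{Methodology}\label{sec:method}

\subsection{The Fiducial Probability of a Model}

The candidate class is $\cM=\{M:|M|\le\bar m\}$. With the intercept counted as a parameter, the fiducial probability of \citet{GLLL} is $r(M)=R(M)/\sum_{M'\in\cM}R(M')$, where
\begin{equation}\label{eq:R}
R(M)=\tfrac12\,\pi^{(d_M-n)/2}\,\Gamma\Big(\frac{n-d_M}{2}\Big)\,\RSS_M^{(d_M-n+1)/2}\,q^{d_M}.
\end{equation}
We use this formula whatever the errors are. It is convenient to express $q$ through
\begin{equation}\label{eq:lambda}
\lambda=-\sigma^2h\log(2\pi\sigma^2q^2),
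\end{equation}
which we call the \emph{penalty}. To first order, $\lambda$ is the reduction in $\RSS$ that a covariate must achieve to raise $R(M)$. If $\sigma\asymp1$ and $q=p^{-\gamma}$, then $\lambda\sim2\gamma\sigma^2h\log p$.

\subsection{Measuring the Errors}

Put $L=\log p$, $b=h+L$ and $\varphi(w)=w\log w-w+1$. For $b<n$ and $\bx\in\mathbb R^n$, define
\begin{equation}\label{eq:Lambda}
\mathcal W=\Big\{\bm w\in[1,n/b]^n:\ \frac bn\sum_i\varphi(w_i)\le L\Big\},\qquad
\Lambda(\bx)=\max_{\bm w\in\mathcal W}\ \frac bn\sum_iw_ix_i^2 .
\end{equation}
Write $\Lambda=\Lambda(\be)$. To interpret it, draw about $b$ rows at random, repeat this $p$ times, and keep the draw with the largest sum of squared errors. Then $w_i$ is the factor by which row $i$ is favored, and $L$ is the entropy available for favoring rows. By Lemma~\ref{lem:1}, computing $\Lambda(\bx)$ requires solving one monotone scalar equation.

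We also need the remainder
\begin{equation}\label{eq:rho}
\rho=\min_{y\ge\sigma^2}\Big\{\frac hn\sum_i\varepsilon_i^2\,1(\varepsilon_i^2>y)+yL\Big\}.
\end{equation}
Taking $y=\sigma^2$ and $\bm w=\bone$ shows that
\begin{equation}\label{eq:order}
\sigma^2L\le\rho\le\sigma^2b\le\Lambda .
\end{equation}
We call the errors \emph{uniformly integrable} if
\[
\lim_{y\to\infty}\limsup_n\ \|\be\|^{-2}\sum_i\varepsilon_i^2\,1(\varepsilon_i^2>y\sigma^2)=0 .
\]
This holds almost surely for every nondegenerate stationary ergodic sequence with finite variance. For uniformly integrable errors, $\rho=o(\Lambda)$ as soon as $\sigma^2L=o(\Lambda)$, and in particular when $L=o(h)$.

\subsection{A Data-Driven Penalty}

Let $\Lambda_+(\bx)=\Lambda(\bx)-b\|\bx\|^2/n$ and $\hat\sigma^2=\min_{M\in\cM}\RSS_M/n$. Fix $\kappa>1$ and a sequence $\omega=\omega_n\ge0$, and set
\begin{equation}\label{eq:qhat}
\hat\Lambda=\hat\sigma^2(b+\omega L)+\Lambda_+(\bY-\bar Y\bone),\qquad
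\hat q=(2\pi\hat\sigma^2)^{-1/2}\exp\Big(-\frac{\kappa\hat\Lambda}{2\hat\sigma^2h}\Big).
\end{equation}
The tails of the errors are read directly from the responses, so no consistent pilot selection is needed. With $q=\hat q$, the probabilities $r(M)$ do not depend on the unit in which $Y$ is measured.

\section{Theoretical Properties}\label{sec:theory}

All quantities except $l$ may depend on $n$, and limits are taken as $n\to\infty$. Fix $\eta\in(0,1)$. We use the following conditions.

(A1) Either $\be$ is a fixed vector and the rows of the design are exchangeable (for example, i.i.d.), or the design is fixed and $\be$ is a uniformly random rearrangement of a fixed vector.

(A2) $p\to\infty$, $\bar m\ge\max(m_0,1)$ and $\bar m\lambda=o(n\sigma^2)$.

(A3) $\Delta(M_0)=o_P(\lambda)$.

(A4) With probability tending to one, $\Delta(M)\ge100\,\eta^{-1}\lambda\,|M_0\setminus M|$ for all $M\in\cM$.

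Random errors are covered by conditioning. The first form of (A1) covers every error process independent of an i.i.d.\ design. The second covers i.i.d.\ or exchangeable errors on every fixed design. In these cases $\sigma,\lambda,\Lambda,\rho$ are random. By the usual subsequence argument, it is enough that the conditions on them hold in probability.

\begin{thm}\label{thm:1}
There is a constant $C$, depending only on $\eta$, with the following property. If (A1)--(A4) hold and
\begin{equation}\label{eq:suff}
\Lambda+C\rho\le(1-\eta)\lambda,
\end{equation}
then, with probability tending to one,
\[
\sum_{M\in\cM,\ M\ne M_0}\frac{R(M)}{R(M_0)}\le\exp\Big(-\frac{\eta\lambda}{16\sigma^2}\Big).
\]
In particular $r(M_0)\xrightarrow{P}1$. The same is true for a data-dependent $q$ whose penalty (\ref{eq:lambda}) equals $\lambda\{1+o_P(1)\}$.
\end{thm}

By (\ref{eq:order}), a penalty equal to a large absolute constant times $\Lambda$ satisfies (\ref{eq:suff}) for every error vector. If $\rho=o(\Lambda)$, any constant above one will do. The conclusion carries over to any subclass of $\cM$ that contains $M_0$, even one chosen from the data.

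The next theorem is a converse. Its design has a continuous density and bounded marginal densities, as \citet{GLLL} require, and its signal is a single linear function.

\begin{thm}\label{thm:2}
Let the knots be equally spaced, with $h\asymp n^\nu$ for some $0<\nu<1/2$. Let $p\to\infty$ with $L\le n^{1-c}$ for some $c>0$. Let $\be$ be any sequence of fixed error vectors, and suppose that $\bar m\ge2$ and $\bar m\Lambda=o(n\sigma^2)$. Take $M_0=\{1\}$ and $f_1(x)=\sigma x$, so that $\Delta(M_0)=0$.

For each $\eta\in(0,1)$ there are constants $C,c_1>0$ and designs with i.i.d.\ rows such that the following hold. The rows have a continuous density, with marginal densities between two positive constants. With probability tending to one, $\Delta(M)\ge c_1n\sigma^2$ for every $M\in\cM$ with $1\notin M$. Moreover:
\begin{enumerate}
\item[(a)] If $\|\be\|_\infty^2=o(\Lambda)$ and $\lambda\le(1-\eta)\Lambda-C\rho$, then
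\[
\max_{M\in\cM}\frac{R(M)}{R(M_0)}\xrightarrow{P}\infty,\qquad\text{and hence}\qquad r(M_0)\xrightarrow{P}0 .
\]
\item[(b)] If $p\ge n$ and $\limsup\lambda/\Lambda\le0$, then $r(M_0)$ does not converge to one in probability.
\end{enumerate}
\end{thm}

In this setting, then, $\Lambda$ is the order of the critical penalty for every error sequence when $p\ge n$. It is the exact critical penalty whenever $\rho+\|\be\|_\infty^2=o(\Lambda)$.

\begin{thm}\label{thm:3}
Put $\Lambda_\omega=\Lambda+\omega\sigma^2L$. Suppose that (A1)--(A4) hold with $\lambda=\kappa\Lambda_\omega$ and $\eta=(1-1/\kappa)/2$, and that
\begin{equation}\label{eq:adapt}
\rho+\Lambda_+(\bmu-\bar\mu\bone)=o_P(\Lambda_\omega).
\end{equation}
Then $\hat\Lambda/\Lambda_\omega\xrightarrow{P}1$, and $r(M_0)\xrightarrow{P}1$ when $q=\hat q$.

If $\|\bmu-\bar\mu\bone\|_\infty=O_P(\sigma)$, then (\ref{eq:adapt}) holds in each of the following cases: (i) $\rho=o(\Lambda)$; (ii) the errors are uniformly integrable and $\omega\to\infty$.
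\end{thm}

In case (i), the choice $\omega=0$ attains the critical penalty up to the factor $\kappa$. In case (ii), a choice such as $\omega=\log\log n$ gives one rule that serves all stationary ergodic errors with finite variance.

We add two remarks on the conditions. First, suppose that the $f_j$ lie in a fixed H\"older ball of order $d\le l+1$ and that the knots are equally spaced. Uniform spline approximation \citep{deBoor} then gives $\Delta(M_0)=O(nm_0^2h^{-2d})$ for every design. With $\sigma\asymp1$, $h\asymp n^{1/(2d+1)}$ and $q=p^{-\gamma}$, condition (A3) holds if $m_0^2=o(L)$. Second, \citet{GLLL} assume that $\Delta(M)/(hm_0L)\to\infty$ uniformly over $M\not\supset M_0$. For their penalty, (A4) replaces $m_0$ by the number of omitted covariates and replaces divergence by a constant.

\section{Examples}\label{sec:ex}

The following corollary evaluates $\Lambda$ in three situations. None of them restricts the dependence among the errors.

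\begin{cor}\label{cor:1}
Let $\alpha>2$, $h\to\infty$, $p\to\infty$ and $b=o(n)$, and let $\sigma$ be bounded away from zero.
\begin{enumerate}
\item[(i)] If $\sum_i|\varepsilon_i|^\alpha=O(n)$ and $n=O(h^{\alpha/2}L)$, then $\Lambda=o(hL)$.
\item[(ii)] If $\sum_i|\varepsilon_i|^\alpha=O(n)$ and $n=O(h^{\alpha/2}L^{1-\alpha/2})$, then $\Lambda\sim\sigma^2h$.
\item[(iii)] Let $b\le n^{1-c}$ for some $c>0$, let $k=\lfloor L/\log(n/b)\rfloor\to\infty$, and let $S_k$ be the sum of the $k$ largest $\varepsilon_i^2$. Suppose that the $i$th largest absolute error is $O\{(n/i)^{1/\alpha}\}$ uniformly in $i$, and that $S_k\asymp k(n/k)^{2/\alpha}$. Then $\Lambda\sim\sigma^2h+S_k$.
\end{enumerate}
In (ii) and (iii), $\rho+\|\be\|_\infty^2=o(\Lambda)$.
\end{cor}

Part (i) shows that Theorem~\ref{thm:1} contains the theorem of \citet{GLLL}. Take $h\asymp n^\nu$, $\bar m=O(m_0)$ and $hm_0L=o(n)$, together with their exact spline and identifiability assumptions. Then $q=p^{-\gamma}$ gives $r(M_0)\to1$ for \emph{every} $\gamma>0$, with no screening. It suffices that $\sup_iE|\varepsilon_i|^{2/\nu}$ be bounded and that $\sigma$ be bounded away from zero in probability.

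The exponent in (i) cannot be improved. The errors in (iii) have bounded empirical moments of every order below $\alpha$. If $h^{\alpha/2}L\le n^{1-c}$, they give $\Lambda/(hL)\to\infty$, and by Theorem~\ref{thm:2}(b) no $\gamma$ is consistent for all designs.

In (ii), the critical value of $q$ is $(2\pi e\sigma^2)^{-1/2}$. The penalty of \citet{GLLL} then exceeds the critical one by a factor of order $\log p$, and $\hat q$ reduces the signal required by (A4) by the same factor.

\section{Conclusion}\label{sec:end}

The penalty needed for fiducial selection of an additive model is governed by one functional of the errors, and this functional can be estimated from the responses.

Some questions remain. When $\rho\asymp\Lambda$, as for Gaussian errors with $h=O(\log p)$, we determine the critical penalty only up to a constant. The threshold is a worst case over designs, and a particular design may allow less. We do not claim that (A4) is minimax over all procedures; under Gaussian noise and stronger design assumptions, \citet{Wahl} and \citet{BS} detect weaker signals. Finally, the results concern model probabilities, and do not assert that Gaussian fiducial intervals have correct coverage under non-Gaussian errors.

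\appendix
\section{Technical Details}

Throughout, $\tau=\log(n/b)$, and for $\bm w\in\mathcal W$ we write $a_i=bw_i/n\le1$. The vector $\tilde\bx$ is a uniformly random rearrangement of $\bx$. Projections are orthogonal.

The quantities $\RSS_M$, $\Delta(M)$ and $\hat\Lambda$ are unchanged when the rows of the design and the errors are permuted together. Hence, under either form of (A1), we may condition on the design and treat the errors as uniformly rearranged.

\subsection{Lemmas}

\begin{lemma}\label{lem:1}
(a) If $\Lambda<n\sigma^2$, there is $t>0$ such that $w_i=\min(e^{t\varepsilon_i^2},n/b)$ satisfies $(b/n)\sum_i\varphi(w_i)=L$ and attains $\Lambda$. With $u_i=(\varepsilon_i^2-\tau/t)_+$,
\[
\Lambda\ge\sigma^2b+L/t+(1-b/n)\sum_iu_i .
\]
(b) For $\bm w\in\mathcal W$, $A>1$ and $\theta\in(0,1)$, there is $C=C(A,\theta)$ such that
\[
\sum_{w_i>e^A}a_i\le\frac{L}{A-1},\qquad \sum_{w_i\le e^A}a_i\varepsilon_i^2\le(1+\theta)\sigma^2h+C\rho .
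\]
\end{lemma}

\begin{proof}
(a) For large $t$, $w_i=n/b$ whenever $\varepsilon_i\ne0$. This vector is not in $\mathcal W$, since it would give $\Lambda=n\sigma^2$. So $t$ exists by continuity. Each $w_i$ maximizes $t\varepsilon_i^2w-\varphi(w)$ over $[1,n/b]$, which proves optimality.

Next, $t\varepsilon_i^2=\log w_i+tu_i$, and $a_i=1$ when $u_i>0$. Therefore
\[
t\Lambda=L+\frac bn\sum_i(w_i-1)+t\sum_iu_i .
\]
Now use $w_i-1\ge\log w_i=t(\varepsilon_i^2-u_i)$.

(b) The first bound follows from $\varphi(w)\ge w(\log w-1)$. For the second, indices with $w_i\le1+\theta$ contribute at most $(1+\theta)\sigma^2b$. There are at most $nL/\{b\varphi(1+\theta)\}$ other indices. With $y$ attaining (\ref{eq:rho}), those among them with $w_i\le e^A$ contribute at most
\[
e^A\Big\{\frac bn\sum_i\varepsilon_i^2\,1(\varepsilon_i^2>y)+\frac{yL}{\varphi(1+\theta)}\Big\}.
\]
The claim follows because $b=h+L$ and $\sigma^2L\le yL\le\rho$.
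\end{proof}

The next lemma uses the following theorem of \citet{BC}. Let $n\ge2$ and $c_n=n\log n/\log n!$, so that $c_n\ge1$ and $c_n\to1$. Then every nonnegative $n\times n$ matrix $\bm B$ satisfies
\begin{equation}\label{eq:perm}
\frac{\operatorname{perm}(\bm B)}{n!}\le\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^nB_{ij}^{c_n}\Big)^{1/c_n}.
\end{equation}

\begin{lemma}\label{lem:2}
Let $g_1,\dots,g_n\ge0$ and $s>0$. Let $V\ge0$ be a random variable with finitely many values and $2sV<1$. Suppose that
\[
\frac1n\sum_je^{zx_j-g_j}\le Ee^{z^2V/2}\quad\text{for all real }z .
\]
Then every projection $\bP$ of rank $d$ satisfies
\[
\log E\exp\big(s\|\bP\tilde\bx\|^2/c_n^2\big)\le\sum_jg_j+d\log E(1-2sV)^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $\bm z\in\mathbb R^n$, apply (\ref{eq:perm}) to $B_{ij}=\exp\{(z_ix_j-g_j)/c_n\}$. Since $c_n\ge1$,
\[
E\exp(\bm z^\top\tilde\bx/c_n)\le e^{\sum_jg_j}\,E\exp\Big(\sum_iz_i^2V_i/2\Big),
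\]
where the $V_i$ are independent copies of $V$. Write $\bP=\bm U\bm U^\top$, where $\bm U$ has $d$ orthonormal columns. Put $\bm z=\sqrt{2s}\,\bm U\bm G$ with $\bm G\sim N(0,\bI_d)$, and average over $\bm G$. This gives
\[
E\exp\big(s\|\bP\tilde\bx\|^2/c_n^2\big)\le e^{\sum_jg_j}\,E\det\{\bI-2s\,\bm U^\top\operatorname{diag}(V_i)\,\bm U\}^{-1/2}.
\]

Let $\bm v_1,\dots,\bm v_d$ be orthonormal eigenvectors of $\bm U^\top\operatorname{diag}(V_i)\bm U$. The $k$th eigenvalue is the average of the $V_i$ with weights $(\bm U\bm v_k)_i^2$, and $\sum_k(\bm U\bm v_k)_i^2=P_{ii}$. By convexity of $v\mapsto-\log(1-2sv)$, the determinant term is at most $\prod_i(1-2sV_i)^{-P_{ii}/2}$. Finally use independence, Jensen's inequality with $P_{ii}\le1$, and $\sum_iP_{ii}=d$.
\end{proof}

\begin{lemma}\label{lem:3}
For each $\theta\in(0,1)$ there are $\delta,C,N>0$, depending only on $\theta$, with the following property. If $n/b\ge N$ and $\Lambda<n\sigma^2$, then for every $k\ge1$ and every projection $\bP$ of rank at most $kh$,
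\[
P\Big[\|\bP\tilde\be\|^2>k\{(1+\theta)\Lambda+C\rho\}\Big]\le p^{-(1+\delta)k}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. Let $t,w_i,u_i$ be as in Lemma~\ref{lem:1}(a). Let $y\ge1$ attain (\ref{eq:rho}), and put $\zeta=n^{-1}\sum_i\varepsilon_i^21(\varepsilon_i^2>y)\le1$. Fix $\delta\in(0,1/4)$ and set
\[
A=1+2/\delta^2,\qquad c_\delta=\{4\log(1+\delta)\}^{-1}\ge1,\qquad v=4c_\delta y .
\]
For a small $t_0=t_0(\delta)\le1$, put
\[
t_1=\min(t,t_0/y),\qquad s=(1-\delta)t_1,\qquad g_j=(t_1\varepsilon_j^2-\tau)_+\le t_1u_j .
\]
Take $N\ge e^A$, so that $\tau\ge A$. We bound $e^{zx-g}-1-zx$ for $x=\varepsilon_j$ and $g=g_j$.

\emph{Case 1: $x^2\le y$.} Here $g=0$. For all real $a$,
\[
e^a-1-a\le\tfrac12a^2e^{|a|}\le\tfrac12(1+\delta)a^2e^{c_\delta a^2}.
\]
Also $ae^{a/2}\le e^a-1$ for $a\ge0$. Hence
\[
e^{zx}-1-zx\le(1+\delta)x^2\,\frac{z^2}{2}\,e^{vz^2/4}\le\frac{(1+\delta)x^2}{v}\,(e^{vz^2/2}-1).
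\]

\emph{Case 2: $x^2>y$.} Put $a=t_1x^2$ and $a'=z^2/(4t_1)$, so that $|zx|=2\sqrt{aa'}$. Then
\[
e^{zx}-1-zx\le2(e^{|zx|/2}-1)^2\le2(e^a-1)(e^{a'}-1).
\]
The first inequality follows by comparing power series, and the second by applying the Cauchy--Schwarz inequality to them. Also $-(1+zx)\le z^2x^2/4=aa'$. Therefore
\begin{align*}
e^{zx-g}-1-zx&=e^{-g}(e^{zx}-1-zx)-(1-e^{-g})(1+zx)\\
&\le\{2e^{-g}(e^a-1)+a\}(e^{a'}-1).
\end{align*}
If $a\le A$, then $e^{-g}(e^a-1)\le e^Aa$. If $a>A$, then $w_j\ge e^A$ and
\[
e^{a-g}=\min(e^a,n/b)\le w_j\le\varphi(w_j)/(A-1)=\delta^2\varphi(w_j)/2 .
\]

Now average over $j$, using $\sum_j\varepsilon_j=0$ and $n^{-1}\sum_j\varphi(w_j)=L/b$. We obtain
\[
\frac1n\sum_je^{z\varepsilon_j-g_j}\le1+B_0(e^{vz^2/2}-1)+B_1(e^{z^2/(4t_1)}-1),
\]
where
\[
B_0=(1+\delta)/v,\qquad B_1=(2e^A+1)t_1\zeta+\delta^2L/b .
\]
Note that $B_0\le1/2$ and $sv\le4c_\delta t_0$. Choose $t_0$ so small that $B_1\le1/2$ and $(1-2sv)^{-1/2}\le1+(1+\delta)sv$.

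Lemma~\ref{lem:2} applies with $V$ equal to $v$, $1/(2t_1)$ and $0$ with probabilities $B_0$, $B_1$ and $1-B_0-B_1$. For a constant $C'=C'(\delta)$,
\[
E(1-2sV)^{-1/2}\le1+(1+\delta)^2s+\delta^{-1/2}B_1\le1+(1+\delta)t_1+C't_1\zeta+\delta L/b .
\]
By Markov's inequality, with probability at least $1-p^{-(1+\delta)k}$,
\[
\|\bP\tilde\be\|^2\le\frac{kc_n^2}{1-\delta}\Big\{\sum_iu_i+(1+\delta)h+C'h\zeta+(1+2\delta)\frac{L}{t_1}\Big\}.
\]
Finally, $L/t_1\le L/t+yL/t_0$ and $h\zeta+yL=\rho$. Apply Lemma~\ref{lem:1}(a), and take $\delta$ small and $N$ large.
\end{proof}

\begin{lemma}\label{lem:4}
For every projection $\bP$ of rank $d$,
\[
E\|\bP\tilde\be\|^2=\frac{n\sigma^2}{n-1}\Big(d-\frac{\|\bP\bone\|^2}{n}\Big),\qquad
\operatorname{Var}\|\bP\tilde\be\|\le4\|\be\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
The covariance matrix of $\tilde\be$ is $n\sigma^2(\bI-\bone\bone^\top/n)/(n-1)$, which gives the mean.

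Let $F(\bx)=\|\bP\bx\|$, and let $\bx^{ij}$ be $\bx$ with entries $i$ and $j$ exchanged. The random transposition walk has spectral gap $2/n$ \citep{DS}. That is,
\[
\operatorname{Var}F(\tilde\be)\le\frac1{2n}\sum_{i,j}E\{F(\tilde\be)-F(\tilde\be^{ij})\}_+^2 .
\]
If $\bm v$ is a subgradient of $F$ at $\bx$, then $\|\bm v\|\le1$ and $F(\bx)-F(\bx^{ij})\le(v_i-v_j)(x_i-x_j)$. Since $\sum_{i,j}(v_i-v_j)^2\le2n$, the bound follows.
\end{proof}

\begin{lemma}\label{lem:5}
If $\bar mh=o(n)$ and $\RSS_{M_0}/(n\sigma^2)\xrightarrow{P}1$, then uniformly over $M\in\cM$,
\begin{equation}\label{eq:ratio}
2\sigma^2\log\frac{R(M)}{R(M_0)}=-\sigma^2(n-d_M-1)\log\frac{\RSS_M}{\RSS_{M_0}}-(|M|-m_0)\{\lambda+o_P(\sigma^2h)\}.
\end{equation}
\end{lemma}

\begin{proof}
Apply the mean value theorem to $\log\Gamma$, whose derivative is $\log x+o(1)$. The logarithm of the ratio of gamma functions in (\ref{eq:R}) is then $-\frac12(d_M-d_{M_0})\{\log(n/2)+o(1)\}$. Collecting terms,
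\[
2\log\frac{R(M)}{R(M_0)}=-(n-d_M-1)\log\frac{\RSS_M}{\RSS_{M_0}}+h(|M|-m_0)\Big\{\log\frac{2\pi q^2\RSS_{M_0}}{n}+o(1)\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

By (\ref{eq:order}), (\ref{eq:suff}) and (A2), we have $\bar mb=o(n)$ and $\Lambda=o(n\sigma^2)$. Lemma~\ref{lem:4} and (A3) give $\RSS_{M_0}/(n\sigma^2)\xrightarrow{P}1$. So (\ref{eq:ratio}) holds, with an error of $o_P(\lambda)$ per covariate. This error also absorbs the effect of a data-dependent $q$.

For $M\in\cM$ with $M\ne M_0$, put
\[
U=M\cup M_0,\qquad k_+=|M\setminus M_0|,\qquad k_-=|M_0\setminus M|,\qquad k=k_++k_- .
\]
Then
\begin{equation}\label{eq:diff}
\RSS_M-\RSS_{M_0}=\|(\bH_U-\bH_M)\bY\|^2-\|(\bH_U-\bH_{M_0})\bY\|^2 .
\end{equation}
There are at most $p^k$ projections $\bH_U-\bH_M$ with a given $k$, each of rank at most $kh$. There are at most $p^{k_+}$ projections $\bH_U-\bH_{M_0}$ with a given $k_+$, each of rank at most $k_+h$.

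Apply Lemma~\ref{lem:3} with $\theta=\eta/4$ to all of these projections. The total failure probability is at most $2\sum_{k\ge1}p^{-\delta k}\to0$. Take $C$ in (\ref{eq:suff}) larger than both $32/\eta$ and the constant of that lemma. Then $(1+\theta)\Lambda+C\rho\le(1-3\eta/4)\lambda$. Also $\|(\bH_U-\bH_{M_0})\bmu\|^2\le\Delta(M_0)=o_P(\lambda)$. Hence, with probability tending to one, for all $M$,
\begin{equation}\label{eq:event}
\|(\bH_U-\bH_{M_0})\bY\|^2\le(1-\eta/2)\lambda k_+,\qquad \|(\bH_U-\bH_M)\be\|^2\le\lambda k .
\end{equation}
Since $\lambda k\le2\bar m\lambda=o(n\sigma^2)$, the logarithm in (\ref{eq:ratio}) may be linearized at each of the lower bounds on $\RSS_M$ below.

\medskip\noindent\textbf{Case 1: $k_-\le\eta k_+/8$.} By (\ref{eq:diff}) and (\ref{eq:event}), $\RSS_M-\RSS_{M_0}\ge-(1-\eta/2)\lambda k_+$. Thus (\ref{eq:ratio}) is at most
\[
(1-\eta/2)\lambda k_+-\lambda(k_+-k_-)+o_P(\lambda k)\le-\tfrac38\eta\lambda k_++o_P(\lambda k)\le-\tfrac13\eta\lambda k+o_P(\lambda k).
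\]

\noindent\textbf{Case 2: $k_->\eta k_+/8$.} Here $k\le9k_-/\eta$, so (A4) gives $\Delta(M)\ge11\lambda k$. With probability tending to one,
\[
\|(\bH_U-\bH_M)\bmu\|^2=\Delta(M)-\Delta(U)\ge\Delta(M)-\Delta(M_0)\ge9\lambda k .
\]
By (\ref{eq:diff}) and (\ref{eq:event}), $\RSS_M-\RSS_{M_0}\ge4\lambda k-\lambda k=3\lambda k$. Thus (\ref{eq:ratio}) is at most $-2\lambda k+o_P(\lambda k)$.

\medskip
The error terms are uniform in $M$. So, with probability tending to one, $R(M)/R(M_0)\le\exp\{-\eta\lambda k/(8\sigma^2)\}$ for all $M\ne M_0$. Moreover $\sigma^2L\le\rho\le\eta\lambda/32$. The sum of the ratios is therefore at most
\[
\sum_{k\ge1}p^k\exp\Big(-\frac{\eta\lambda k}{8\sigma^2}\Big)\le\sum_{k\ge1}\exp\Big(-\frac{3\eta\lambda k}{32\sigma^2}\Big)\le\exp\Big(-\frac{\eta\lambda}{16\sigma^2}\Big)
\]
for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Put $\theta=\eta/32$. Note that $\tau\asymp\log n$.

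\medskip\noindent\textbf{Step 1: the design.}
Let $I_1=[0,1-2\theta)$, $I_2=[1-2\theta,1-\theta)$ and $I_3=[1-\theta,1]$. For a knot interval $J$, the sum of the $l+1$ B-splines that are nonzero on $J$ equals one on $J$ and is supported on at most $2l+1$ knot intervals. We can therefore choose $D\asymp h$ knot intervals $J_1,\dots,J_D\subset I_2$, called \emph{labels}, and splines $s_1,\dots,s_D$ such that $s_e=1$ on $J_e$, while $s_e=0$ on the other labels and outside $I_2$.

Put $\beta=\theta^2b/n$. The rows of a preliminary design $X^\circ$ are independent and of three types.
\begin{itemize}
\item With probability $\theta$, a \emph{bulk} row: $X^\circ_{i1}$ and $X_i'$ are independent and uniform on $I_1$, and $X^\circ_{ij}=X_i'$ for all $j\ge2$.
\item With probability $\theta$, a \emph{copy} row: $X^\circ_{i1}$ is uniform on $I_2\cup I_3$, and $X^\circ_{ij}=X^\circ_{i1}$ for all $j$.
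\item With probability $1-2\theta$, a \emph{movable} row: $X^\circ_{i1}$ is uniform on $I_3$. Independently for each $j\ge2$, $X^\circ_{ij}$ equals $X^\circ_{i1}$ with probability $1-\beta$, and is otherwise uniform on $\bigcup_eJ_e$.
\end{itemize}
All marginal densities lie between two positive constants. Let $\cF$ be generated by the types, the $X^\circ_{i1}$ and the $X_i'$. Given $\cF$, the columns $j\ge2$ are independent.

The actual design $X$ is obtained by adding independent $N(0,\epsilon^2)$ noise to each entry and reflecting into $[0,1]$. The reflected Gaussian kernel is continuous and symmetric. So the rows have a continuous density, and the bounds on the marginal densities are preserved.

Write $\cV_{1j}$ and $\bH_{1j}$ for the model $\{1,j\}$, and $\bH_1$ for the model $\{1\}$. A superscript $\circ$ refers to $X^\circ$. For fixed $n$, $X\to X^\circ$ almost surely as $\epsilon\to0$. Choose $\epsilon=\epsilon_n$ so that the following hold with probability at least $1-1/n$: no entry moves by more than $1/n$ or changes its knot interval, and for every $j$, each unit vector of $\cV^\circ_{1j}$ is within $1/n$ of $\cV_{1j}$. On this event,
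\begin{equation}\label{eq:pert}
\|\bH_{1j}\bx\|\ge\|\bH^\circ_{1j}\bx\|-\|\bx\|/n\qquad\text{for all }\bx\text{ and }j .
\end{equation}

\medskip\noindent\textbf{Step 2: identifiability and rank.}
Restrict all vectors to the bulk rows, which can only decrease $\Delta(M)$. Let $\bm\xi$ have entries $X^\circ_{i1}-(1-2\theta)/2$ on these rows. Given the types and the columns $j\ge2$ of $X$, the entries of $\bm\xi$ are i.i.d., bounded and centered. With probability tending to one, $\|\bm\xi\|^2$ is at least a constant times $n$.

Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of each restricted space $\cV_M$ with $1\notin M$, and take a union bound over these at most $(p+1)^{\bar m}$ spaces. The squared norms of the projections of $\bm\xi$ are then uniformly $O_P(\bar mb)=o_P(n)$. This gives $\Delta(M)\ge c_1n\sigma^2$.

We also need a fact about rank. Consider independent pairs $(x_i,x_i')$ that have densities. Almost surely the following holds: if a knot interval $J$ contains more than $2l(K+1)$ of the $x_i$, and splines $g,g'$ satisfy $g(x_i)+g'(x_i')=0$ for all $i$, then $g$ is constant on $J$. Indeed, some product $J\times J'$ of knot intervals contains $2l+1$ of the pairs. On this product the functions $g(x)+g'(x')$ form a space of dimension $2l+1$ whose nonzero members vanish only on null sets. So almost surely those pairs determine the function.

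Since $\nu<1/2$, with probability tending to one the bulk and copy rows place more than $2l(K+1)$ values of every covariate in every knot interval. It follows that the models $\{1\}$ and $\{1,j\}$ have full rank. The failure shown below is therefore not caused by singular design matrices.

\medskip\noindent\textbf{Step 3: the reduction in RSS.}
Let
\[
G_j=\RSS_{M_0}-\RSS_{\{1,j\}}=\|\bH_{1j}\be\|^2-\|\bH_1\be\|^2 .
\]
By Lemma~\ref{lem:4}, $\RSS_{M_0}/(n\sigma^2)\xrightarrow{P}1$. Lemma~\ref{lem:5} and $-\log(1-x)\ge x$ give, uniformly in $j$,
\begin{equation}\label{eq:low}
2\sigma^2\log\{R(\{1,j\})/R(M_0)\}\ge\{1-o_P(1)\}G_j-\lambda-o_P(\sigma^2h).
\end{equation}

Let $\mathcal B$ be spanned by the B-splines whose supports lie in the interior of $I_1$. Let $\cV^*$ consist of the vectors $(g(X^\circ_{i1})+g'(X^\circ_{ij}))_i$ with $g,g'\in\mathcal B$. These vectors vanish outside the bulk rows, and $\cV^*$ does not depend on $j\ge2$. By the rank fact in Step 2, $\dim\cV^*=(2-4\theta)h-O(1)$ with probability tending to one.

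Let $Q_{je}$ be the set of movable rows with $X^\circ_{ij}\in J_e$. Its indicator vector is $(s_e(X^\circ_{ij})-s_e(X^\circ_{i1}))_i$, which lies in $\cV^\circ_{1j}$. For fixed $j$, these indicators are orthogonal to each other and to $\cV^*$.

Suppose that $\|\be\|_\infty^2=o(\Lambda)$. By Lemma~\ref{lem:4}, the projection of $\be$ onto $\cV^*$ has squared norm $(2-4\theta)\sigma^2h+o_P(\Lambda)$, and $\|\bH_1\be\|^2=\sigma^2h+o_P(\Lambda)$. With (\ref{eq:pert}), this gives, uniformly in $j$,
\begin{equation}\label{eq:G}
G_j\ge(1-4\theta)\sigma^2h+\min(Z_j,\Lambda)-o_P(\Lambda),\qquad
Z_j=\sum_{e:\,Q_{je}\ne\emptyset}\frac1{|Q_{je}|}\Big(\sum_{i\in Q_{je}}\varepsilon_i\Big)^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (a).}
Take $t$ and $\bm w$ from Lemma~\ref{lem:1}(a). Put
\[
\delta_n=\max(\|\be\|_\infty/\sqrt\Lambda,\ L^{-1/2})\to0,\qquad z_i=\varepsilon_i^2\min(t,n^2/\Lambda).
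\]
For a large constant $A\ge\max(2,h/D)$, to be fixed below, let
\[
\mathcal E=\{i:A<\log w_i\le\delta_nL,\ z_i>1\},\qquad \Lambda_{\mathcal E}=\sum_{i\in\mathcal E}a_i\varepsilon_i^2 .
\]
By Lemma~\ref{lem:1}(b), the rows with $\log w_i>\delta_nL$ contribute at most $\|\be\|_\infty^2L/(\delta_nL-1)=o(\Lambda)$ to $\Lambda$. A row with $\log w_i>A$ and $z_i\le1$ has $\varepsilon_i^2\le\Lambda/n^2$, so these rows contribute at most $\Lambda/n$. The other bound in Lemma~\ref{lem:1}(b) now gives
\begin{equation}\label{eq:LE}
\Lambda_{\mathcal E}\ge\Lambda-(1+\theta)\sigma^2h-C\rho-o(\Lambda).
\end{equation}

For $i\in\mathcal E$, define the \emph{level} $\chi_i=\operatorname{sign}(\varepsilon_i)\lceil\log z_i/\log(1+\theta)\rceil$, a nonzero integer. Errors of the same level have the same sign, and their squares differ by a factor of at most $1+\theta$.

If $w_i<n/b$, then $z_i\le\log w_i$. If $w_i=n/b$, then $z_i\le n^2$ and $\log w_i\asymp\log n$. In both cases $|\chi_i|\le C'\log w_i=O(\log n)$, with $C'$ not depending on $A$. So we can fix $A$ such that, for all $i\in\mathcal E$,
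\[
\psi_i:=\log(8\chi_i^2w_i/\theta^2)\le(1+\theta)(\log w_i-1).
\]
It follows that $A\le\psi_i\le2\delta_nL$ and $\sum_{i\in\mathcal E}a_i\psi_i\le(1+\theta)L$.

Allot $\lfloor D/(4\chi^2)\rfloor\ge D/(8\chi^2)$ labels to each level $\chi$ that occurs. The allotments can be disjoint, since $\sum_{\chi\ne0}(4\chi^2)^{-1}<1$. Let $T_j$ be the set of movable rows $i\in\mathcal E$ that column $j$ sends to a label allotted to $\chi_i$. Given $\cF$, these rows enter $T_j$ independently, with probabilities $\beta_i$ that satisfy $e^{-\psi_i}a_i\le\beta_i\le a_i$.

For comparison, let $T^*$ include each movable row $i\in\mathcal E$ independently with probability $a_i$. For every set $T$,
\begin{equation}\label{eq:tilt}
P(T_j=T\mid\cF)\ge P(T^*=T\mid\cF)\exp\Big(-\sum_{i\in T}\psi_i\Big).
\end{equation}
Call $T$ \emph{good} if
\[
\sum_{i\in T}\psi_i\le(1-\theta/2)L\qquad\text{and}\qquad\sum_{i\in T}\varepsilon_i^2\ge\Lambda_{\mathcal E}-3\theta\Lambda .
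\]
Unconditionally, the rows $i\in\mathcal E$ enter $T^*$ independently with probabilities $(1-2\theta)a_i$. For $T=T^*$, the first sum has mean at most $(1-\theta)L$ and variance $O(\delta_nL^2)$. The second has mean $(1-2\theta)\Lambda_{\mathcal E}$ and variance at most $\delta_n^2\Lambda^2$. By Chebyshev's inequality, $T^*$ is good with probability tending to one.

Hence, on an $\cF$-event of probability tending to one, $P(T^*\text{ is good}\mid\cF)\ge1/2$. On that event, (\ref{eq:tilt}) gives
\[
P(T_j\text{ is good}\mid\cF)\ge\tfrac12\,p^{-1+\theta/2}.
\]

Now condition also on $T_j=T$, with $T$ good, and on the labels of the rows in $T$. We have $|T|\le L/A$. The other movable rows remain independent. Each falls in a label occupied by $T$ with probability at most $2\beta\min(|T|/D,1)$. The probability that none does is at least
\[
\exp\{-4\theta^2b\min(|T|/D,1)\}\ge\exp\{-4\theta^2(L+h|T|/D)\}\ge e^{-8\theta^2L}\ge p^{-\theta/4}.
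\]
When none does, each label occupied by $T$ contains only rows of $T$, all of one level. Then
\[
Z_j\ge(1+\theta)^{-1}\sum_{i\in T}\varepsilon_i^2\ge\Lambda_{\mathcal E}-4\theta\Lambda .
\]

Thus each of the $p-1$ conditionally independent columns achieves this bound with probability at least $\frac12p^{-1+\theta/4}$. With probability tending to one, some column does. By (\ref{eq:G}), (\ref{eq:LE}) and $\sigma^2h\le\Lambda$,
\[
\max_jG_j\ge(1-9\theta)\Lambda-C\rho-o_P(\Lambda).
\]
So the largest left side of (\ref{eq:low}) is at least $\{\eta-9\theta-o_P(1)\}\Lambda$. Since $\Lambda/\sigma^2\to\infty$, this proves (a).

\medskip\noindent\textbf{Step 5: proof of (b).}
Along a subsequence, one of the following four cases holds for some $\delta>0$.

\emph{Case 1: $\|\be\|_\infty^2\ge\delta\Lambda$.} Let $|\varepsilon_i|=\|\be\|_\infty$. Row $i$ is movable with probability $1-2\theta$. Given $\cF$ and this event, column $j$ has $Q_{je}=\{i\}$ for some $e$ with probability at least
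\[
\beta(1-\beta/D)^n\ge n^{\nu-1}p^{-o(1)}\ge p^{\nu-1-o(1)}.
\]
So with conditional probability tending to one some column $j$ does, and then the $i$th coordinate vector lies in $\cV^\circ_{1j}$.

By exchangeability, $E(\bH_1)_{ii}\le(h+1)/n$. With Lemma~\ref{lem:4}, this gives
\[
(\bH_1\be)_i^2\le(\bH_1)_{ii}\|\bH_1\be\|^2=O_P(\sigma^2h^2/n)=o_P(\Lambda).
\]
Apply (\ref{eq:pert}) to $(\bI-\bH_1)\be$. We get $G_j=\|\bH_{1j}(\bI-\bH_1)\be\|^2\ge\delta\Lambda-o_P(\Lambda)$. By (\ref{eq:low}), $r(M_0)\le1/2$ with probability at least $1-2\theta-o(1)$.

\emph{Case 2: $\|\be\|_\infty^2=o(\Lambda)$ and $\sigma^2h\ge\delta\Lambda$.} Then (\ref{eq:G}) and (\ref{eq:low}) give $r(M_0)\xrightarrow{P}0$.

\emph{Case 3: $\sigma^2L\ge\delta\Lambda$.} By (\ref{eq:low}) and $G_j\ge0$, all $p-1$ ratios $R(\{1,j\})/R(M_0)$ are at least $p^{-o_P(1)}$. Their sum diverges.

\emph{Case 4: $\|\be\|_\infty^2+\sigma^2b=o(\Lambda)$.} Then $\rho=o(\Lambda)$ by (\ref{eq:order}), and part (a) applies. \qed

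\subsection{Proof of Theorem~\ref{thm:3}}

We have $(1-\eta)\lambda=(\kappa+1)\Lambda_\omega/2$, so (\ref{eq:suff}) holds for large $n$. The event (\ref{eq:event}) does not involve $\hat q$. On it,
\[
\RSS_{M_0}-\bar m\lambda\le n\hat\sigma^2\le\RSS_{M_0},
\]
and hence $\hat\sigma^2/\sigma^2\xrightarrow{P}1$.

The function $\Lambda_+(\bx)^{1/2}=\max_{\bm w\in\mathcal W}\{(b/n)\sum_i(w_i-1)x_i^2\}^{1/2}$ is a seminorm. By (\ref{eq:adapt}),
\[
\big|\Lambda_+(\bY-\bar Y\bone)^{1/2}-\Lambda_+(\be)^{1/2}\big|\le\Lambda_+(\bmu-\bar\mu\bone)^{1/2}=o_P(\Lambda_\omega^{1/2}).
\]
Since $\Lambda=\sigma^2b+\Lambda_+(\be)$, it follows that $\hat\Lambda/\Lambda_\omega\xrightarrow{P}1$. The penalty (\ref{eq:lambda}) corresponding to $\hat q$ is
\[
\kappa\hat\Lambda\,\sigma^2/\hat\sigma^2+\sigma^2h\log(\hat\sigma^2/\sigma^2)=\lambda\{1+o_P(1)\},
\]
so Theorem~\ref{thm:1} applies.

For the last assertion, note that for $0<a\le1$,
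\[
a(w-1)\le\varphi(w)+e^a-1-a\le\varphi(w)+a^2 .
\]
Taking $a=(L/b)^{1/2}$ gives $\Lambda_+(\bx)\le2\|\bx\|_\infty^2(bL)^{1/2}$. In case (i), $\sigma^2(bL)^{1/2}\le(\Lambda\rho)^{1/2}=o(\Lambda)$. In case (ii), $(bL)^{1/2}\le(b+\omega L)/(2\sqrt\omega)$, and taking $y=\sigma^2\sqrt\omega$ in (\ref{eq:rho}) gives $\rho=o(\Lambda_\omega)$. \qed

\subsection{Proof of Corollary~\ref{cor:1}}

In each part, $\sigma\asymp1$ and the errors are uniformly integrable. Let $\bm w$ attain $\Lambda$. For any index set $T$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{i\in T}a_i\varepsilon_i^2\le\Big(\sum_{i\in T}a_i|\varepsilon_i|^\alpha\Big)^{2/\alpha}\Big(\sum_{i\in T}a_i\Big)^{1-2/\alpha}.
\end{equation}

In (i) and (ii), take $T=\{i:w_i>e^A\}$ and use $a_i\le1$ and Lemma~\ref{lem:1}(b). This yields
\[
\Lambda\le(1+\theta)\sigma^2h+C(A,\theta)\rho+C'n^{2/\alpha}\{L/(A-1)\}^{1-2/\alpha},
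\]
with $C'$ not depending on $A$ or $\theta$.

In (i), $n^{2/\alpha}L^{1-2/\alpha}=O(hL)$ and $\rho\le\sigma^2b=o(hL)$. Let $A\to\infty$.

In (ii), $n^{2/\alpha}L^{1-2/\alpha}=O(h)$. This implies $L=o(h)$, $\rho=o(h)$ and $\|\be\|_\infty^2=O(n^{2/\alpha})=o(h)$. Let $A\to\infty$ and $\theta\to0$, and use $\Lambda\ge\sigma^2h$.

In (iii), the weights equal to $n/b$ on the $k$ largest errors and to $1$ elsewhere belong to $\mathcal W$. So $\Lambda\ge\sigma^2h+(1-b/n)S_k$. Both $L$ and $\|\be\|_\infty^2=O(n^{2/\alpha})$ are $o(S_k)$, and therefore $\rho+\|\be\|_\infty^2=o(\Lambda)$.

For the upper bound in (iii), fix $\theta\in(0,1)$ and split the indices into three groups.
\begin{itemize}
\item Those with $w_i\le e^2$ contribute at most $(1+\theta)\sigma^2h+o(\Lambda)$, by Lemma~\ref{lem:1}(b).
\item Those with $e^2<w_i\le(n/b)^{1-\theta}$ have $a_i\le n^{-c\theta}$ and $\sum a_i\le L$. Since $\sum_i|\varepsilon_i|^\alpha=O(n\log n)$, they contribute $o(S_k)$ by (\ref{eq:holder}).
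\item The rest have $a_i\le1$ and $\sum a_i\le L/\{(1-\theta)\tau-1\}\sim k/(1-\theta)$. They contribute at most $\{1+o(1)\}S_k/(1-\theta)$.
\end{itemize}
Letting $\theta\to0$ completes the proof. \qed

\end{document}
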